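# Gaussian Moment Matching Fools Small Semidefinite Programs: A Barrier for Generative Quantile Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a convex potential must be for its gradient to sample a posterior. Size is measured by the smallest semidefinite program that represents the potential, which covers input convex neural networks as well as spectral and semidefinite optimization layers. Our main result is that small programs see only low moments. If a random vector in $\mathbb R^d$ has the standard Gaussian moments up to degree $4r$, then every $L$-Lipschitz convex function of size $s$ has its Gaussian expectation up to an error of order $L\sqrt d\,r^{-2/3}\log^{5/3}(2sr)$. As a consequence, for each $\kappa<2/5$ we give an explicit model, with a Gaussian prior and a multimodal posterior, whose autoregressive quantile sampler is exact and takes $O(d^2)$ operations. With a spherical uniform or Gaussian source, every convex potential of size at most $\exp(d^\kappa)$ is asymptotically no more accurate for this posterior, in 2-Wasserstein distance, than a point mass at the prior mean. Its Monge–Kantorovich credible sets cannot both capture posterior mass and shrink away from the prior. No computational hardness assumption is used.

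## 1 Introduction

This paper studies the price of convexity in generative posterior sampling. Kim, Zhai and Ročková (2025) give two ways of extending quantile-based Bayesian computation (Polson and Sokolov, 2023) to a multivariate parameter. One chains univariate conditional quantiles autoregressively. The other learns the vector quantile, which is the gradient of a convex potential. Convexity makes this map unique and yields nested credible sets. The authors observe that their learned sets contract as data accumulate, an effect they call *support shrinkage*.

Their consistency theory assumes that the approximation error of the network class vanishes, and Zhai et al. (2026) carry a corresponding term in their error bounds. Convex networks are universal approximators in each fixed dimension (Huang et al., 2021). This leaves a basic question. If a posterior has a small sampler, does it also have a small sampler that is the gradient of a convex function?

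We show that it need not, when convexity is certified by a semidefinite program (SDP). This includes the input convex neural networks (ICNNs) of Amos, Xu and Kolter (2017). It also includes their enlargements by norms, largest eigenvalues and SDP layers. The obstruction lies in representation, so more simulations or a better summary statistic cannot remove it.

Several lower bounds for convex representations precede ours. Hertrich and Loho (2024) bound ICNN size by linear extension complexity, and obtain exponential bounds for representing certain support functions exactly or uniformly well. Building on Fawzi (2021), Song and Parrilo (2021) prove average-case bounds for programs made of small semidefinite blocks. Brown-Cohen and Raghavendra (2020) treat linear programs for random constraint satisfaction.

For unrestricted SDPs, Briët, Dadush and Pokutta (2015) give a counting bound, and Lee, Raghavendra and Steurer (2015) prove superpolynomial bounds for explicit polytopes. Both concern worst-case objectives, whereas a sampler only has to behave well on typical noise. Like Lee et al., we replace a positive semidefinite factor by squares of low-degree polynomials. Their degree grows with the inverse of the accuracy. We show that, after a little noise, a power of its logarithm is enough.

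The resulting statement is in the spirit of Braverman's (2010) theorem that bounded independence fools shallow circuits. It is also related to work on polytopes with few facets (Harsha, Klivans and Meka, 2009; O'Donnell, Servedio and Tan, 2018).

We make four contributions.

1. After Gaussian smoothing, every square-integrable function with positive semidefinite values is very close to a low-degree polynomial that is positive semidefinite everywhere (Theorem 2).
2. Matching polylogarithmically many Gaussian moments, as a function of SDP size, nearly fixes the expectation of a Lipschitz convex function on the scale $L\sqrt d$ (Theorem 3). This gives average-case lower bounds for unrestricted SDPs (Corollary 4).
3. Suppose a posterior has Gaussian low moments and a good low-entropy quantizer. Then the gradient of a small convex potential is nearly orthogonal to a posterior draw under every coupling (Theorem 5). Such a posterior can have an exact autoregressive sampler of quadratic cost (Proposition 1).
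4. For a posterior with Gaussian low moments, suppose one credible set of a small potential has non-negligible posterior probability. Then the sets at higher levels come close to a typical Gaussian draw (Theorem 6).

Section 2 defines the class of potentials and Section 3 constructs the model. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Convex Potentials and Their Size

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$ with law $\gamma$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|F\|_m=(\mathbb E|F|^m)^{1/m}$, and $H$ for Shannon entropy. The cone of $s\times s$ positive semidefinite matrices is $\mathbb S_+^s$. The letters $c,C$ denote positive absolute constants.

### 2.1 Vector Quantiles and Credible Sets

The source $U$ is either standard Gaussian or spherical uniform. In the latter case $U=R\omega$, where $R\sim\mathrm{Unif}[0,1]$ and $\omega$ is independent and uniform on the unit sphere. The vector quantile of a posterior $\pi=\pi(\cdot\mid x)$ is the almost everywhere unique gradient of a convex function that carries $U$ to $\pi$ (Carlier, Chernozhukov and Galichon, 2016; Chernozhukov et al., 2017).

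Fix the data $x$. A learned potential $\psi$, which may depend on $x$ in any way, produces the law $\hat\pi_\psi$ of $\nabla\psi(U)$. With the spherical uniform source it also produces the credible sets
$$\hat C_\tau=\bigcup_{|u|\le\tau}\partial\psi(u),\qquad 0<\tau<1.$$
The convex conjugate is $\psi^*(v)=\sup_u\{\langle u,v\rangle-\psi(u)\}$.

### 2.2 Semidefinite Lifts

A closed proper convex function $\chi$ has a *lift of size $s$* if
$$\chi(u)\le t\iff \text{there is }y\text{ with }(u,t,y)\in\mathcal H\text{ and }\mathcal A(u,t,y)\in\mathbb S^s_+ .$$
Here $\mathcal H$ is an affine subspace and $\mathcal A$ is an affine map into the symmetric matrices. Neither the coefficients nor the dimension of $y$ are restricted.

Sizes add under sums, maxima and attained infimal convolutions. They do not increase under positive scaling, affine substitution or the addition of an affine function. The Euclidean norm and the indicator of a ball have lifts of size at most $d+2$.

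To accommodate smooth activations, let $\mathcal S_d(s)$ be the class of convex $\psi:\mathbb R^d\to\mathbb R$ such that $\sup|\psi-\tilde\psi|\le d^{-2}$ for some $\tilde\psi$ with a lift of size $s$.

A ReLU ICNN with $N$ units lies in $\mathcal S_d(2N+1)$, whatever its depth and weights. Indeed, each unit contributes two linear inequalities (Amos et al., 2017; Hertrich and Loho, 2024).

Kim et al. (2025) use the CELU activation. It is within $1/K$ of a convex nondecreasing function with $K+1$ affine pieces. Consider $\ell$ layers of width $w\ge2$ with weights bounded by $B\ge2$. Replacing the activation changes the output by at most $\ell(wB)^\ell/K$. Such a network therefore lies in $\mathcal S_d(s)$ with $\log s\le C\ell\log(wB)+2\log d$.

## 3 A Posterior with an Exact Autoregressive Sampler

Fix an integer $r\ge1$ with $4r<d$, and a prime $p\in[d,2d]$. The prior is $\theta\sim\gamma$. Divide each coordinate into $p$ equally likely bins, with labels $k_i=\lfloor p\,\Phi(\theta_i)\rfloor\in\mathbb F_p$, where $\Phi$ is the normal distribution function. We observe the differences of order $4r$ of the label sequence:
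$$x_j=\sum_{l=0}^{4r}(-1)^l\binom{4r}{l}k_{j+l}+e_j \pmod p,\qquad 1\le j\le d-4r. \tag{3.1}$$
The errors $e_j$ are i.i.d. and independent of $\theta$, with a known law satisfying $dH(e_1)\le r\log p$. They may vanish. They may also have full support, in which case the posterior density is positive everywhere.

**Proposition 1.** *For every $x$, the posterior in model (3.1) has the following properties.*

1. *Any $4r$ coordinates of $\theta$ are independent standard normal variables.*
2. *There is a finite-valued function $\bar\theta$ of $\theta$ with $H(\bar\theta)\le5r\log p$ and $\mathbb E|\theta-\bar\theta|^2\le2\log p+2$.*
3. *The autoregressive quantile sampler produces an exact draw using $O(d^2)$ arithmetic operations and comparisons, and $d$ evaluations of $\Phi^{-1}$.*

The first property comes from Joffe's (1974) construction of limited independence. It says that the data leave all low moments of the prior unchanged. The second says that, for $r\log p\ll d$, the data are nevertheless highly informative.

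## 4 Theoretical Studies

### 4.1 Moment Matching

Let $P_tf(z)=\mathbb Ef(e^{-t}z+\sqrt{1-e^{-2t}}\,Z)$ be the Ornstein–Uhlenbeck semigroup. For an integer $r\ge1$ and $\delta\in(0,1]$, put
$$\eta(r,\delta)=\exp\big(-r^{2/5}\delta^{3/5}/20\big),\qquad \Delta(s)=r^{-2/3}\log^{5/3}(2sr).$$

**Theorem 2.** *Let $A:\mathbb R^d\to\mathbb S_+^s$ belong to $L^2(\gamma)$. There is a matrix polynomial $\Sigma$ of degree at most $2r$, positive semidefinite at every point of $\mathbb R^d$, such that*
$$\|P_\delta A-\Sigma\|_2\le7\sqrt s\;\eta(r,\delta)\,\|A\|_2 .$$

The proof writes $P_tA=(P_t\sqrt A)^2+A_1$. The first term is the square of a smoothed function, so it is nearly the square of a polynomial. The remainder $A_1$ is a conditional variance. It is again positive semidefinite, and its norm is at most half that of $A$. The step can therefore be repeated.

Because $\Sigma$ is positive semidefinite everywhere, it can be evaluated at vectors that are far from Gaussian. This leads to our main theorem.

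**Theorem 3.** *Let $Y$ have the same moments as $Z$ up to total degree $4r$. Let $\chi:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz, and suppose that $\chi$ or $\chi^*$ has a lift of size $s$.*

1. *For $\delta\in(0,1]$, set $\rho=e^{-\delta}$ and $\mathcal E=20s^{3/2}L\sqrt d\;\eta(r,\delta)$. Then*
$$\mathbb E\chi(\rho Y)\le\mathbb E\chi(Z)+\mathcal E,\qquad \mathbb E\chi(\rho Z)\le\mathbb E\chi(Y)+\mathcal E. \tag{4.1}$$
2. *Moreover,*
$$|\mathbb E\chi(Y)-\mathbb E\chi(Z)|\le C\Delta(s)L\sqrt d,\qquad \mathbb E\,|\chi(Y)-\mathbb E\chi(Z)|\le2L+C\Delta(s)L\sqrt d. \tag{4.2}$$

A first consequence concerns relaxations of polytopes on random objectives.

**Corollary 4.** *Let $\mathcal C\subset\{-1,1\}^d$ be the support of a random vector in which any $4r\le d$ coordinates are independent uniform signs. Let $K\supset\mathcal C$ be a closed set that is a linear image of the solution set of an $s\times s$ linear matrix inequality. Then*
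$$\mathbb E\sup_{v\in K}\langle v,Z\rangle\ge\big(\sqrt{2/\pi}-C\Delta(sd)\big)d .$$

The whole cube gives the value $\sqrt{2/\pi}\,d$. For the explicit sets of Alon, Babai and Itai (1986), $\log|\mathcal C|\le Cr\log d$, so $\mathcal C$ itself gives at most $C\sqrt{dr\log d}$. Thus, when $\log(sd)=o(r^{2/5})$, no SDP relaxation improves on the trivial one to leading order, even on average.

### 4.2 Posterior Samplers

Let $\theta\sim\pi$ and $d\ge3$. We use two conditions.

**Condition 1 (Uninformative low moments).** One of the following holds.

- (a) $\theta$ has the same moments as $Z$ up to total degree $4r$.
- (b) $\theta\in[-1,1]^d$, and $\mathbb E\prod_{i\in I}\theta_i=0$ whenever $1\le|I|\le4r$.

Version (b) accommodates bounded and discrete parameter spaces.

**Condition 2 (Low entropy).** For some $\varepsilon$ with $\sqrt{(\log d)/d}\le\varepsilon\le1$, there is a discrete function $\bar\theta$ of $\theta$ such that $H(\bar\theta)\le\varepsilon^2d$ and $\mathbb E|\theta-\bar\theta|^2\le\varepsilon^2d$.

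**Theorem 5.** *Assume Conditions 1 and 2, and let the source be spherical uniform or Gaussian. There is an absolute constant $c>0$ such that the following hold whenever $\log(sd)\le cr^{2/5}$.*

1. *For every $\psi\in\mathcal S_d(s)$ and every coupling of $U$ and $\theta$,*
$$\mathbb E|\langle\nabla\psi(U),\theta\rangle|\le C\varepsilon^{1/4}\sqrt d\;\|\nabla\psi(U)\|_2+4. \tag{4.3}$$
2. *For every $\psi\in\mathcal S_d(s)$,*
$$W_2^2(\hat\pi_\psi,\pi)\ge\mathbb E|\theta|^2-C\sqrt\varepsilon\,d .$$
3. *If $\psi=\psi_1-\psi_2$ with $\psi_1,\psi_2\in\mathcal S_d(s)$, then, whether or not $\psi$ is convex,*
$$W_2^2(\hat\pi_\psi,\pi)\ge\mathbb E|\theta|^2-C\varepsilon^{1/4}\sqrt d\,\big(\|\nabla\psi_1(U)\|_2+\|\nabla\psi_2(U)\|_2\big)-16 .$$

The zero potential has squared error $\mathbb E|\theta|^2$, so the leading term in part 2 cannot be improved.

Part 3 addresses the affine model $\varphi(u)+b(u)^\top f(x)$ of Kim et al. (2025), whose summaries may be negative. Grouping its terms by sign gives a difference of convex functions. If both are small, the model can escape the bound only through cancellation between gradients of size about $\varepsilon^{-1/4}\sqrt d$ or more.

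### 4.3 Credible Sets and Support Shrinkage

**Theorem 6.** *Assume Condition 1(a), and let $\psi\in\mathcal S_d(s)$ and $0<\tau<\tau'<1$. For $t\ge0$, let $m_t$ be the posterior probability that $\operatorname{dist}(\theta,\hat C_\tau)\le t$. If $m_t>0$, then*
$$\mathbb E\operatorname{dist}(Z,\hat C_{\tau'})\le\frac1{\tau'-\tau}\left(2t+\frac{C\big(1+\Delta(sd)\sqrt d\big)}{m_t}\right).$$

Take $t=0$ and suppose that $\Delta(sd)\to0$. If the posterior probability of $\hat C_\tau$ stays bounded away from zero, then $\hat C_{\tau'}$ comes within $o(\sqrt d)$ of a typical draw from $\gamma$. In model (3.1), $\gamma$ is the prior, so this rules out support shrinkage on the natural scale $\sqrt d$.

Write $d_H$ for the Hausdorff distance.

**Corollary 7.** *Fix $0<\kappa<2/5$ and $a\in(5\kappa/2,1)$. Consider model (3.1) with $r=\lfloor d^a\rfloor$, and let $s\le\exp(d^\kappa)$. As $d\to\infty$, the following hold uniformly in $x$ and in $\psi\in\mathcal S_d(s)$.*

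1. *For either source, $W_2^2(\hat\pi_\psi,\pi)\ge(1-o(1))\,d$. The point mass at the prior mean has squared error $d$.*
2. *Suppose the errors vanish, and fix $0<\tau<\tau'<1$. Let $C_\tau\subset C_{\tau'}$ be any subsets of the posterior support with $\pi(C_\tau)\ge\tau$. For all large $d$,*
$$\max\{d_H(\hat C_\tau,C_\tau),\,d_H(\hat C_{\tau'},C_{\tau'})\}\ge c(\tau'-\tau)\sqrt d .$$

Part 2 applies in particular to the oracle Monge–Kantorovich sets, taken within the posterior support.

## 5 Concluding Remarks

The two routes from univariate to multivariate quantile learning can differ greatly in cost. In model (3.1) the autoregressive route is exact in quadratic time. A convex potential needs an SDP of size greater than $\exp(d^\kappa)$ before it gains anything, to leading order, over a constant. The reason is that small SDPs respond only to low moments.

The hard posteriors here are high-dimensional, multimodal and deliberately constructed. The results do not conflict with consistency in fixed dimension, and we prove no lower bound for log-concave posteriors. Networks with unrestricted cancellation are also outside our scope.

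We do not know the optimal exponent. Without errors, $\bar\theta$ takes at most $p^{4r}$ values, so a maximum of that many affine functions attains squared error $O(\log d)$. In the setting of Corollary 7, the logarithm of the size required therefore lies between constant multiples of $r^{2/5}$ and $r\log d$.

# Appendix

## A Proof of Theorems

Section A.1 lists the outside results we need, and Section A.2 treats the model. The core of the argument is in Sections A.3 and A.4. The remaining sections derive the consequences.

### A.1 Results from the Literature

Call $X$ *$\sigma^2$-subgaussian* if $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2\sigma^2/2$ for all real $\lambda$.

**(F1)** The operator $P_t$ contracts every $L^m(\gamma)$ and multiplies the Hermite component of degree $j$ by $e^{-tj}$. For $t_0=\frac12\log3$ we have $\|P_{t_0}f\|_4\le\|f\|_2$ (Nelson, 1973). This extends to vector-valued $f$ because $|P_tf|\le P_t|f|$.

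**(F2)** A 1-Lipschitz function of $Z$ is 1-subgaussian and has variance at most 1. A 1-Lipschitz function of a uniform unit vector is $(C/d)$-subgaussian (Ledoux, 2001).

**(F3)** If the variables $X_j$ are centered and $\sigma^2$-subgaussian, and $J$ is any discrete random index, then $\mathbb EX_J\le\sigma\sqrt{2H(J)}$ (Russo and Zou, 2016). In particular, the expected maximum of $m$ such variables is at most $\sigma\sqrt{2\log m}$.

**(F4)** Suppose an affine matrix map $\mathcal A$ is positive definite at some point of an affine space $\mathcal H$. If an affine function $l$ has infimum zero on $\{w\in\mathcal H:\mathcal A(w)\succeq0\}$, then $l=\operatorname{tr}(B\mathcal A(\cdot))$ on $\mathcal H$ for some $B\succeq0$. This is strong duality under Slater's condition.

### A.2 Proof of Proposition 1

The map from $k$ to its first $4r$ entries and its differences of order $4r$ is a bijection of $\mathbb F_p^d$. Under the prior, $k$ is uniform. Hence $x$ is independent of $(k_1,\dots,k_{4r},e)$, and these variables keep their prior law given $x$. Given $k$ and $x$, the coordinates of $\theta$ are independent normals restricted to their bins.

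The kernel of the difference map has dimension $4r$. It contains the evaluations at $1,\dots,d$ of all polynomials of degree below $4r$, and so it equals that space. Given $x$ and $e$, the vector $k$ is thus a fixed vector plus the evaluations of a uniformly random polynomial. By interpolation, any $4r$ of its entries are independent and uniform. This proves part 1.

Let $\bar\theta_i$ be the Gaussian mean of bin $k_i$. Then $H(\bar\theta)\le4r\log p+dH(e_1)\le5r\log p$. The bounded bins have total length at most $2\sqrt{2\log p}$, so their conditional variances sum to at most $2\log p$. Each of the two unbounded bins has conditional variance at most 1. Every $k_i$ is uniform, so $\mathbb E|\theta-\bar\theta|^2\le(d/p)(2\log p+2)$. This proves part 2.

The first $4r$ coordinates are drawn from the prior. For $i>4r$, equation (3.1) determines $k_i+e_{i-4r}$ from earlier labels, and $e_{i-4r}$ is independent of the earlier coordinates. The conditional law of $\Phi(\theta_i)$ is therefore a known histogram on $p$ equal intervals. Its quantile, and the corresponding label, can be computed in $O(r+p)=O(d)$ operations. This proves part 3. ∎

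### A.3 Proof of Theorem 2

**Lemma 8.** *Let $V$ be a random positive semidefinite matrix with $\mathbb E|V^2|^2<\infty$. Then $\Gamma=\mathbb EV^2-(\mathbb EV)^2$ is positive semidefinite, and $|\Gamma|^2\le\frac4{27}\mathbb E|V^2|^2$.*

*Proof.* First, $\Gamma=\mathbb E(V-\mathbb EV)^2\succeq0$. Let $v$ be a unit eigenvector of $\Gamma$ with eigenvalue $\lambda$, and put $m_j=\mathbb E\langle v,V^jv\rangle$. These numbers are moments of a probability measure on $[0,\infty)$, so Hölder's inequality gives $m_2^3\le m_1^2m_4$.

If $m_4=0$, then $\lambda=0$. Otherwise, since $|(\mathbb EV)v|\ge m_1$,
$$\lambda\le m_2-m_1^2\le m_2-\frac{m_2^3}{m_4}\le\frac{2}{3\sqrt3}\sqrt{m_4}.$$
Square this inequality and sum over an orthonormal eigenbasis of $\Gamma$. ∎

The next lemma is the Gaussian dual form of known heat-smoothing estimates (Mendel and Naor, 2014; Eskenazis and Ivanisvili, 2020). We follow their complex-analytic method. The contraction property in its proof goes back to Weissler (1979).

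**Lemma 9.** *Let $f\in L^4(\gamma)$ take values in a Euclidean space, and let $0<t\le1$. There is a polynomial $G$ of degree at most $r$ with $\|P_tf-G\|_4\le e^{-rt^{3/2}/7}\|f\|_4$.*

*Proof.* By density we may assume that $f$ is a polynomial. Define $P_wf=\sum_je^{-wj}f_j$ for complex $w$, where the $f_j$ are the Hermite components.

Fix $|\beta|\le\pi/3$, and let $g=P_{ue^{\mathrm i\beta}}f$ for $u\ge0$. Put $\zeta_i=\langle\partial_ig,g\rangle$, using the Hermitian inner product. Gaussian integration by parts gives
$$\frac{d}{du}\mathbb E|g|^4=-4\sum_i\mathbb E\,\mathrm{Re}\Big[e^{\mathrm i\beta}\big(|g|^2|\partial_ig|^2+|\zeta_i|^2+\zeta_i^2\big)\Big].$$
Since $|\zeta_i|\le|g||\partial_ig|$, each real part is at least $(2\cos\beta-1)|\zeta_i|^2\ge0$. Hence $\|P_wf\|_4\le\|f\|_4$ whenever $|\arg w|\le\pi/3$.

Let $[\,\cdot\,]$ denote the class in the quotient of complex $L^4$ by the polynomials of degree at most $r$. When $\mathrm{Re}\,w=1$, (F1) gives
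$$\|[P_wf]\|\le\Big\|\sum_{j>r}e^{-(w-t_0)j}f_j\Big\|_2\le e^{-0.45r}\|f\|_4 .$$

Consider $\Psi(w)=e^{rw^{3/2}/7}[P_wf]$ on the triangle $\{|\arg w|\le\pi/3,\ \mathrm{Re}\,w\le1\}$. It is continuous there and holomorphic inside. On the two slanted sides, $w^{3/2}$ is purely imaginary. On the vertical side, $|w|^{3/2}/7\le2^{3/2}/7<0.45$. Thus $\|\Psi\|\le\|f\|_4$ on the whole boundary.

The maximum principle gives the same bound at $w=t$. Let $G$ be the real part of a best polynomial approximation to $P_tf$. ∎

*Proof of Theorem 2.* Put $\nu=r^{2/5}\delta^{3/5}$. If $\nu<1$, take $\Sigma=0$. Otherwise let $N=\lceil\nu\rceil\le2\nu$ and $t=\delta/N$. Starting from $A_0=A$, define
$$V_i=A_i^{1/2},\qquad W_i=P_tV_i,\qquad A_{i+1}=P_tA_i-W_i^2 .$$
Apply Lemma 8 under the probability kernel of $P_t$ and integrate against $\gamma$. This shows that $A_{i+1}\succeq0$ and $\|A_{i+1}\|_2\le\frac12\|A_i\|_2$. Telescoping gives
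$$P_\delta A=A_N+\sum_{i=0}^{N-1}P_{(N-1-i)t}(W_i^2). \tag{A.1}$$

We have $rt^{3/2}/7=\nu^{5/2}/(7N^{3/2})\ge\nu/20$. Write $\eta=\eta(r,\delta)$. By Lemma 9 there are matrix polynomials $G_i$ of degree at most $r$ with $\|W_i-G_i\|_4\le\eta\|V_i\|_4$. Now
$$W_i^2-G_iG_i^\top=W_i(W_i-G_i)^\top+(W_i-G_i)G_i^\top,$$
where $\|W_i\|_4\le\|V_i\|_4$ and $\|G_i\|_4\le2\|V_i\|_4$. Therefore
$$\|W_i^2-G_iG_i^\top\|_2\le3\eta\|V_i\|_4^2=3\eta\|\operatorname{tr}A_i\|_2\le3\eta\sqrt s\,2^{-i}\|A\|_2 .$$

Set $\Sigma=\sum_{i<N}P_{(N-1-i)t}(G_iG_i^\top)$. The semigroup preserves positive semidefiniteness and does not raise degrees. By (A.1),
$$\|P_\delta A-\Sigma\|_2\le(2^{-N}+6\eta\sqrt s)\|A\|_2\le7\eta\sqrt s\,\|A\|_2 .\qquad∎$$

### A.4 Proof of Theorem 3

We first need a version of the factorization theorem of Yannakakis (1991) and Gouveia, Parrilo and Thomas (2013).

**Lemma 10.** *If a closed proper convex function $\chi$, or its conjugate, has a lift of size $s$, then there are Borel maps $A,B$ into $\mathbb S_+^s$ such that*
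$$\chi(u)+\chi^*(v)-\langle u,v\rangle=\operatorname{tr}A(u)B(v)$$
*whenever the left side is finite.*

*Proof.* The claim is symmetric in $\chi$ and $\chi^*$, so suppose $\chi$ has the lift. Let $w_0$ lie in the relative interior of the lifted feasible set. The kernel of $\mathcal A(w_0)$ is contained in that of $\mathcal A(w)$ for every feasible $w$, and hence for every $w$ in the affine hull. Restrict to this hull and compress $\mathcal A$ to the range of $\mathcal A(w_0)$. The feasible set is unchanged, and (F4) now applies.

Applied to $l=t-\langle u,v\rangle+\chi^*(v)$, it yields $B(v)$. Take $A(u)=\mathcal A(u,\chi(u),y)$ for any feasible $y$. Pad both factors with zeros if necessary.

For measurability, choose finitely many $B(v_j)$ that span all the $B(v)$. Replace $A(u)$ by the positive semidefinite matrix of least norm having the same inner products with the $B(v_j)$. These inner products are Borel in $u$. The least-norm solution is a pointwise limit of continuous functions of them, obtained by penalizing the constraints quadratically. Then treat $B$ in the same way. ∎

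Next comes an $L^2$ variant of the rescaling of Briët et al. (2015).

**Lemma 11.** *Let $\mu$ be a probability measure. Suppose $M(z,y)=\operatorname{tr}A(z)B(y)$ has measurable factors in $\mathbb S_+^s$ and lies in $L^2(\gamma\otimes\mu)$. Then $M$ has such a factorization, valid almost everywhere, with $\|A\|_2\le s$ and $\|B\|_2\le\|M\|_2$.*

*Proof.* We may assume that $M\ne0$. Discard the null set of $y$ for which $M(\cdot,y)\notin L^2(\gamma)$. Compress both factors to the span of the ranges of the remaining $B(y)$. Some finite sum of these matrices is positive definite, so $\operatorname{tr}A\in L^2(\gamma)$. Compress again to the range of $\mathbb EA$, so that $\mathbb EA\succ0$.

The set $\{\mathbb E[gA]:g\ge0,\ \|g\|_2\le1\}$ is compact and convex. Let $\mathbb E[g_0A]$ maximize the determinant over it. After a congruence on $A$ and the inverse congruence on $B$, we may assume that $\mathbb E[g_0A]=I$.

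First-order optimality gives $\mathbb E[g\operatorname{tr}A]\le s$ for every admissible $g$, so $\|\operatorname{tr}A\|_2\le s$. Also,
$$\operatorname{tr}B(y)=\mathbb E[g_0(Z)M(Z,y)]\le\|M(\cdot,y)\|_2 .$$
Finally, the Frobenius norm of a positive semidefinite matrix is at most its trace. ∎

*Proof of Theorem 3.* Let $\mu$ be the law of $Y$, and let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto polynomials of degree at most $2r$. By moment matching, these polynomials have the same norm in $L^2(\mu)$ as in $L^2(\gamma)$. Thus $T=\Pi P_\delta$ is a contraction from $L^2(\gamma)$ to $L^2(\mu)$, and
$$T1=1,\qquad (Tz_j)(y)=\rho y_j,\qquad \mathbb E\,Tf(Y)=\mathbb Ef(Z),\qquad \mathbb E[Y_j\,Tf(Y)]=\rho\,\mathbb E[Z_jf(Z)]. \tag{A.2}$$

For a finite sum $M(z,y)=\sum_jf_j(z)g_j(y)$ with square-integrable factors, define
$$\tilde{\mathbb E}M=\sum_j\mathbb E[Tf_j(Y)\,g_j(Y)].$$
By bilinearity, this depends only on the class of $M$ in $L^2(\gamma\otimes\mu)$. The construction is a form of pseudo-calibration (Barak et al., 2019).

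Suppose $M$ is factorized as in Lemma 11, and take $\Sigma$ from Theorem 2. Then $TA=\Sigma+\Pi(P_\delta A-\Sigma)$, and $\operatorname{tr}\Sigma(Y)B(Y)\ge0$. The Cauchy–Schwarz inequality gives
$$\tilde{\mathbb E}M\ge-\|P_\delta A-\Sigma\|_2\|B\|_2\ge-7s^{3/2}\eta(r,\delta)\|M\|_2. \tag{A.3}$$

Let $v(y)$ be the least-norm element of $\partial\chi(\rho y)$. It is Borel and satisfies $|v|\le L$. Define
$$M_1(z,y)=\big[\chi(z)-\chi(\rho y)-\langle v(y),z-\rho y\rangle\big]\,\mathbf 1\{\chi(\rho y)>T\chi(y)\},$$
$$M_2(z,y)=\chi(y)-\chi(\rho z)-\langle v(z),y-\rho z\rangle .$$
Since $\chi^*(v(y))=\langle v(y),\rho y\rangle-\chi(\rho y)$, Lemma 10 factorizes both functions. The indicator is absorbed into the factor that depends on $y$.

We have $M_1\le2L|z-\rho y|$ and $M_2\le2L|y-\rho z|$. Both therefore have $L^2$ norm at most $2L\sqrt{2d}$, and (A.3) gives $\tilde{\mathbb E}M_i\ge-\mathcal E$. On the other hand, (A.2) gives
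$$\tilde{\mathbb E}M_1=-\mathbb E\big(\chi(\rho Y)-T\chi(Y)\big)_+,\qquad \tilde{\mathbb E}M_2=\mathbb E\chi(Y)-\mathbb E\chi(\rho Z).$$
As $\mathbb E\,T\chi(Y)=\mathbb E\chi(Z)$, this proves (4.1).

By (F2), $\|T\chi(Y)-\mathbb E\chi(Z)\|_2\le L$. The bound for $M_1$ therefore also yields
$$\mathbb E\big(\chi(\rho Y)-\mathbb E\chi(Z)\big)_+\le L+\mathcal E. \tag{A.4}$$

For part 2, choose $\delta=r^{-2/3}\big(20\log(20s^{3/2}r)\big)^{5/3}$, which is at most $C\Delta(s)$. If $\delta>1$, then (4.2) follows from the Lipschitz property alone. Otherwise $\mathcal E=L\sqrt d/r$, and replacing $\rho$ by 1 in (4.1) or (A.4) costs at most $\delta L\sqrt d$. This gives the first bound in (4.2). The second follows from the identity $\mathbb E|X|=2\mathbb EX_+-\mathbb EX$. ∎

### A.5 Proof of Corollary 4

Let $\chi$ be the support function of $K\cap[-1,1]^d$. It is $\sqrt d$-Lipschitz, and $\chi^*$ has a lift of size $s+2d+1$.

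Let $\sigma$ be the given random sign vector, independent of $Z$, and put $Y_i=\sigma_i|Z_i|$. Any $4r$ coordinates of $Y$ are independent standard normals. Moreover $\chi(Y)=\sum_i|Z_i|$, because $\sigma\in K$. Now apply (4.2). ∎

### A.6 Proof of Theorem 5

Write $U=R\omega$ with $|\omega|=1$, and let $G=\|\nabla\psi(U)\|_2$. For part 1 we may assume $0<G<\infty$. Put $\alpha=\sqrt\varepsilon$ and $L=2\varepsilon^{-1/4}G$.

**Step 1: truncation.** Define $\psi_L(u)=\min_w\{\psi(w)+L|u-w|\}$. The minimum is attained because $\psi$ has a subgradient of norm less than $L$. The function $\psi_L$ is convex and $L$-Lipschitz. Applying the same operation to $\tilde\psi$ shows that $\psi_L\in\mathcal S_d(s+d+2)$. Whenever $|\nabla\psi(u)|\le L$, we have $\nabla\psi(u)\in\partial\psi_L(u)$.

Let $\Omega$ be the event that $|\nabla\psi(U)|\le L$ and $1/d\le R\le d$. For both sources, $\mathbb P(\Omega^c)\le\sqrt\varepsilon/4+2/d$. Under Condition 1(a), $|\theta|^2$ has mean $d$ and variance $2d$. Under Condition 1(b), it is at most $d$. In either case,
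$$\mathbb E\big[|\langle\nabla\psi(U),\theta\rangle|;\Omega^c\big]\le G\big(d\,\mathbb P(\Omega^c)+\sqrt{2d}\big)^{1/2}\le C\varepsilon^{1/4}\sqrt d\,G. \tag{A.5}$$

**Step 2: a convex test function.** Let $\varrho_j=de^{-j/d}$ for integers $0\le j\le2d\log d$, so that $\varrho_j\ge1/d$. Define
$$F(u,y)=\max_{j,\pm}\frac{\psi_L\big(\varrho_j(u\pm\alpha y/\sqrt d)\big)-\psi_L(\varrho_ju)}{L\varrho_j}.$$
This is a maximum of at most $4d^2$ terms, and it is nonnegative by convexity. It is 2-Lipschitz in $u$. In $y$ it is convex and $(\alpha/\sqrt d)$-Lipschitz.

On $\Omega$, some $j$ satisfies $0\le\varrho_j-R\le\varrho_j/d$. The subgradient inequality for $\psi_L$ at $U$ then gives
$$\frac{\alpha\,|\langle\nabla\psi(U),\theta\rangle|}{L\sqrt d}\le F(\omega,\theta)+\frac2d. \tag{A.6}$$

**Step 3: removing the dependence.** Let $\bar F(y)=\mathbb EF(\omega,y)$. Replacing $\theta$ by $\bar\theta$ changes the expectation of $F$, or of $\bar F$, by at most $\varepsilon$. For fixed $y$, the variable $F(\omega,y)$ is $(C/d)$-subgaussian by (F2). Hence (F3) and Condition 2 give
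$$\mathbb EF(\omega,\theta)\le\mathbb E\bar F(\theta)+C\varepsilon. \tag{A.7}$$

**Step 4: replacing the posterior by a Gaussian.** Under Condition 1(a), take $Y=\theta$ and $\lambda=1$.

Under Condition 1(b), draw conditionally independent signs $\sigma_i$ with means $\theta_i$. Any $4r$ or fewer of them are independent and uniform, since all their nonempty products have mean zero. Multiply them by independent half-normal variables to obtain $Y$, and take $\lambda=\sqrt{\pi/2}$.

In both cases $Y$ has the Gaussian moments up to degree $4r$, and $\mathbb E[\lambda Y\mid\theta]=\theta$. Jensen's inequality gives $\mathbb E\bar F(\theta)\le\mathbb E\bar F(\lambda Y)$.

For fixed $u$, the function $y\mapsto F(u,e\lambda y)$ is within $2/(dL)$ of a $(4/\sqrt d)$-Lipschitz convex function with a lift of size $4d^2(s+d+2)$. Apply (4.1) to the latter with $\delta=1$. If $c$ is small enough, the assumption $\log(sd)\le cr^{2/5}$ makes $\mathcal E\le1/d$. Averaging over $u$ gives
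$$\mathbb E\bar F(\theta)\le\mathbb E\bar F(e\lambda Z)+\frac1d+\frac4{dL}. \tag{A.8}$$

**Step 5: the Gaussian bound.** Let $\omega$ and $Z$ be independent, and put $b=e\lambda\alpha\le4\alpha$. The vector $\omega\pm bZ/\sqrt d$ is spherically symmetric. Its norm $R'$ satisfies
$$\mathbb E|R'-1|\le\mathbb E|R'^2-1|\le b^2+2b/\sqrt d\le C\varepsilon .$$
Its direction has the same law as $\omega$, and $\psi_L$ is $L$-Lipschitz. Each term in the maximum defining $F(\omega,e\lambda Z)$ therefore has mean at most $C\varepsilon$.

Applying (F2) first in $Z$ and then in $\omega$ shows that each term is $(C/d)$-subgaussian. By (F3),
$$\mathbb E\bar F(e\lambda Z)\le C\varepsilon+C\sqrt{(\log d)/d}\le C\varepsilon. \tag{A.9}$$

**Conclusion.** Combining (A.6)–(A.9) gives
$$\mathbb E\big[|\langle\nabla\psi(U),\theta\rangle|;\Omega\big]\le\frac{L\sqrt d}{\alpha}\Big(C\varepsilon+\frac4{dL}\Big)\le C\varepsilon^{1/4}\sqrt d\,G+4,$$
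where we used $\alpha\sqrt d\ge1$. Together with (A.5), this proves (4.3).

Part 2 is trivial if $G=\infty$. Otherwise every coupling satisfies
$$\mathbb E|\nabla\psi(U)-\theta|^2\ge\mathbb E|\theta|^2+G^2-2C\varepsilon^{1/4}\sqrt d\,G-8 .$$
Minimize over $G$ and use $\sqrt\varepsilon\,d\ge1$. For part 3, expand the square in the same way and apply (4.3) to $\psi_1$ and $\psi_2$ separately. ∎

### A.7 Proof of Theorem 6

Define $h_\tau(y)=\max_{|u|\le\tau}\{\langle u,y\rangle-\psi(u)\}$. This function is convex and 1-Lipschitz. It is within $d^{-2}$ of the corresponding function for $\tilde\psi$, whose conjugate is $\tilde\psi$ plus the indicator of a ball. That conjugate has a lift of size $s+d+2$. Let $g=h_{\tau'}-h_\tau$. Applying (4.2) twice gives
$$\mathbb E\,|g(\theta)-\mathbb Eg(Z)|\le C\big(1+\Delta(sd)\sqrt d\big). \tag{A.10}$$

On $\hat C_\tau$, both $h_\tau$ and $h_{\tau'}$ equal $\psi^*$. Hence $g(y)\le2\operatorname{dist}(y,\hat C_\tau)$, and the left side of (A.10) is at least $m_t(\mathbb Eg(Z)-2t)$.

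It remains to show that $g(y)\ge(\tau'-\tau)\operatorname{dist}(y,\hat C_{\tau'})$. Let $u$ attain $h_{\tau'}(y)$. Optimality gives $y=y'+w$, with $y'\in\partial\psi(u)\subset\hat C_{\tau'}$ and $\langle w,u\rangle=\tau'|w|$. For $|v|\le\tau$,
$$\langle v,y\rangle-\psi(v)\le\langle u,y'\rangle-\psi(u)+\tau|w|=h_{\tau'}(y)-(\tau'-\tau)|w| .$$
Thus $g(y)\ge(\tau'-\tau)|y-y'|$, as required. ∎

### A.8 Proof of Corollary 7

By Proposition 1, Conditions 1(a) and 2 hold for large $d$ with $\varepsilon^2=5r\log p/d\to0$. Since $\kappa<2a/5$, we have $\log(sd)=o(r^{2/5})$ and $\Delta(sd)\to0$. Part 1 now follows from Theorem 5 and $\mathbb E|\theta|^2=d$.

Without errors, the support of $\pi$ is a union of $p^{4r}$ boxes whose sides are closed bins. Each bin lies in $[-1,\infty)$ or in $(-\infty,1]$. Each box $Q$ therefore satisfies $\mathbb E\operatorname{dist}(Z,Q)^2\ge c_0d$, where $c_0=\mathbb E(Z_1-1)_+^2$. By (F2) and (F3), for large $d$,
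$$\mathbb E\operatorname{dist}(Z,\operatorname{supp}\pi)\ge\sqrt{c_0d-1}-\sqrt{8r\log p}\ge c\sqrt d .$$

Let $t$ be the larger of the two Hausdorff distances, which we may assume is finite. Then $m_t\ge\tau$, and Theorem 6 gives
$$\mathbb E\operatorname{dist}(Z,\operatorname{supp}\pi)\le t+\mathbb E\operatorname{dist}(Z,\hat C_{\tau'})\le\frac{3t+o(\sqrt d)}{\tau'-\tau}.$$
Comparing the last two displays proves part 2. ∎
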